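# Any measurement of a thermal state can be made detailed-balanced in near-optimal time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the Hamiltonian evolution time needed to perform a *prescribed* measurement on a Gibbs state $\rho\propto e^{-\beta H}$ while keeping it thermal on average. Every POVM with $D$ outcomes, mixed with $\varepsilon$ uniform noise, has an exactly detailed-balanced realization that runs in time $\widetilde O(\beta\sqrt{D/\varepsilon})$, for every Hamiltonian and temperature. We prove a matching black-box lower bound, which holds even if the outcome statistics need only be correct on $\rho$. The same method hands out a noisy copy of any $k$ qubits, or repairs their erasure, in near-optimal time $\widetilde O(\beta 2^k/\sqrt\varepsilon)$. The key tool is an algorithm for the polar decomposition of the exponentially ill-conditioned matrix $Le^{-\beta H/2}$. Up to logarithms, its cost is set by the conditioning of $L$ alone.

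## 1 Introduction

Gibbs states are expensive to prepare, and measurements usually destroy them. Chen and Gilyén [CG26] showed that access to the Hamiltonian changes this picture. Their *detailed-balanced measurement channels* preserve the Gibbs state on average, so one batch of samples can serve many observables.

Each of these channels is built around a single expectation value. It is a weak measurement of a filtered observable, and only the mean of its outcome is prescribed. Often, however, the measurement is chosen in advance. We may want a snapshot of a region, a sample from the distribution of an order parameter, or a few qubits to pass to another algorithm. This suggests a question:

> *Can every measurement be made detailed-balanced, and at what cost?*

We give an answer that is:

- **General.** It covers any POVM, and any channel with a quantum output. No locality, spectral gap or mixing assumption is needed.
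- **Near-optimal.** Up to logarithms, reading $k$ bits with error and disturbance $\varepsilon$ takes worst-case time $\beta 2^{k/2}/\sqrt\varepsilon$. Reading $k$ qubits takes time $\beta 2^{k}/\sqrt\varepsilon$.

The difficulty is computational. A POVM $\{E_x\}$ always has the detailed-balanced Kraus operators

$$K_x=\big(\rho^{1/2}E_x\rho^{1/2}\big)^{1/2}\rho^{-1/2},\tag{1}$$

but this formula involves matrices of condition number $e^{\Theta(\beta\|H\|)}$. We avoid them by using one fact:

> *If $L$ is well conditioned, then the graph of $Le^{-\beta H/2}$, at any scale, is the range of a well-conditioned matrix.*

### 1.1 Prior work

Detailed-balanced measurements of general observables were constructed in [CG26] and, independently, in [CJLY26], following the commuting case [JLL26]. Both constructions estimate a mean and have strength about $\log^{-2}(\beta\|H\|)$.

This weakness comes from the quantum Metropolis algorithm of [GCDK24], whose rejection operator has the form (1). That work implements (1) when $\|I-E_x\|=O(\log^{-2}(\beta\|H\|))$, or when $\|I-E_x\|\le 1/2$ and $E_x$ is quasi-local in energy. The formula itself is older, and appears as a quantum Bayes rule in [Fuc02].

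A second line of work repairs the state afterwards. For bounded-degree Hamiltonians, Chen and Rouzé [CR25] recover $k$ erased qubits in time $(2^k/\varepsilon)^{\mathrm{poly}(\beta)}$. The associated Markov property has since been strengthened [Yan26, GM26], and local Petz maps have been used algorithmically under further structural assumptions [HIY26, Kim26]. The general Petz algorithm [GLMQW22] needs block-encodings of the states and pays for their condition numbers. For a gapped ground state, rewinding or filtering suffices [MW05, FGH+10, CK25]. Rewinding returns the system to a subspace, whereas we must restore the weights of a mixture.

| Method | Task | Hamiltonian | Evolution time |
|---|---|---|---|
| [CG26, CJLY26] | unbiased estimate of a mean | any | $\widetilde O(\beta)$ |
| [CR25] | repair $k$ qubits | bounded degree | $(2^k/\varepsilon)^{\mathrm{poly}(\beta)}$ |
| **Theorems 1 and 3** | any POVM with $D$ outcomes | any | $\widetilde\Theta(\beta\sqrt{D/\varepsilon})$ |
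| **Theorems 1–3** | hand out or repair $k$ qubits | any | $\widetilde\Theta(\beta 2^k/\sqrt\varepsilon)$ |

Our ingredients have their own history. The projector onto a graph is Stone's characteristic matrix [Sto51]. Separating large and small scales is a standard way to stabilize determinant Monte Carlo [BLLX11], and graded matrices are known to determine their singular values to high relative accuracy [DV92]. Binary search over a spectrum is used in [LT20]. The lower bounds draw on the hybrid method [BBBV97], complexity-theoretic no-cloning [Aar09], purified oracles [Zha19] and the polynomial method [BBCMW01].

### 1.2 Problem setup

Let $H$ act on a space $\mathcal H$ of $n$ qubits, with a known bound $\|H\|\le h$. Let $\beta>0$ and $\rho=e^{-\beta H}/\mathrm{Tr}[e^{-\beta H}]$.

A *readout* is a channel $\mathcal M$ from the system to an output register $O$ of dimension $D=2^k\ge2$. It is *classical* if $\mathcal M[\sigma]=\sum_x\mathrm{Tr}[E_x\sigma]\,|x\rangle\langle x|$ for a POVM $\{E_x\}$. Put

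$$\kappa=\begin{cases}D&\text{for a classical readout,}\\ D^2&\text{for a general readout,}\end{cases}\qquad \mathcal M_\varepsilon[\sigma]=(1-\varepsilon)\mathcal M[\sigma]+\varepsilon\frac ID .$$

A *protocol* is a channel from the system to the system and $O$. Discarding $O$ gives its *averaged channel* $\mathcal N$. This channel is (KMS) *detailed-balanced* if $\mathcal N[\rho^{1/2}X\rho^{1/2}]=\rho^{1/2}\mathcal N^\dagger[X]\rho^{1/2}$ for all $X$. Taking $X=I$ then gives $\mathcal N[\rho]=\rho$.

The *error* of a protocol on an input $\sigma$ is the trace distance between the state of $O$ and $\mathcal M[\sigma]$. Its *disturbance* is the infidelity $1-F(\mathcal N[\rho],\rho)$, where $F(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1^2$. Recall that the purified distance $\sqrt{1-F}$ is a metric that contracts under channels.

We assume two kinds of access.

- **(Hamiltonian simulation.)** We can apply controlled $e^{\pm iHt}$ at cost $t$.
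- **(Access to the readout.)** We have a circuit $U$, with its inverse and controlled versions, for an isometry $\sum_xL_x\otimes|x\rangle_O$, where $L_x:\mathcal H\to\mathcal G$. The readout discards $\mathcal G$. A classical readout also measures $O$, so that $E_x=L_x^\dagger L_x$.

The notation $\widetilde O$ hides factors polylogarithmic in $2+\beta h$, in the inverse implementation error, and in the dimensionless parameters displayed.

### 1.3 Main results

**Theorem 1 (Every readout can be detailed-balanced).** *For every readout $\mathcal M$ and $\varepsilon,\delta\in(0,1)$, there is a protocol whose averaged channel is detailed-balanced and whose output on every input $\sigma$ is $\mathcal M_\varepsilon[\sigma]$. A Stinespring isometry for it can be implemented to operator-norm error $\delta$ with*

$$\widetilde O\big(\sqrt{\kappa/\varepsilon}\big)\ \text{ uses of }U\qquad\text{and}\qquad \widetilde O\big(\beta\sqrt{\kappa/\varepsilon}\big)\ \text{ Hamiltonian evolution time.}$$

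*If the readout is classical and $E_x\succeq\eta I$ for all $x$, no noise is needed. The operators (1) can then be implemented at the same cost, with $1/\eta$ in place of $\kappa/\varepsilon$.*

Taking $\mathcal M$ to be a partial trace, we can give away a depolarized copy of any $k$ qubits while the system stays thermal. Sample reuse therefore extends from expectation values to whole distributions and marginals.

**Corollary 1.** *Given $M$ readouts, all the states $\mathcal M_i[\rho]$ can be learned to trace distance $\xi$, with failure probability $\delta$, from $S=O\big((\kappa+\log(M/\delta))/\xi^2\big)$ Gibbs samples in evolution time $\widetilde O(\beta MS\sqrt\kappa)$.*

Binary POVMs recover the main theorem of [CG26].

Alternatively, we can perform the original operation exactly and undo it afterwards. For a measurement, the cost then depends only on the randomness that it creates.

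**Theorem 2 (Undoing measurements and erasures).** *Let $\varepsilon\in(0,1/4)$.*

*(a) For a classical readout, put $Y_x=\rho^{1/2}E_x\rho^{1/2}$. Suppose we know a number $D_*\ge1$ for which there exist operators $0\preceq\Theta_x\preceq I$ with*

$$\sum_x\mathrm{Tr}[Y_x\Theta_x]\ge1-\varepsilon,\qquad \sum_x\mathrm{Tr}[\rho\,\Theta_x]\le D_* .$$

*Then there is a protocol with zero error on every input, disturbance at most $4\varepsilon$, and evolution time $\widetilde O(\beta\sqrt{D_*/\varepsilon})$.*

*(b) If a known set of $k$ qubits of $\rho$ is replaced by the maximally mixed state, then $\rho$ can be recovered to infidelity $\varepsilon$ in evolution time $\widetilde O(\beta2^k/\sqrt\varepsilon)$.*

Up to normalization conventions, the best $\log D_*$ is the hypothesis-testing entropy of the outcome conditioned on a purification of $\rho$ [DKFRR13]. The size of any set of outcomes of probability at least $1-\varepsilon$ is a valid $D_*$, even if the set is unknown. For a projective measurement commuting with $H$, the choice $\Theta_x=E_x$ gives $D_*=1$.

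**Proof ideas.** Given outcome $x$, the operator $L_x$ differs from $K_x$ by the polar isometry of $B=L_xe^{-\beta H/2}$. Multiplying $\binom{I}{e^{-\mu}B}$ on the right by a Fermi function of $H$ makes it well conditioned without changing its range. We can therefore reflect about the graph of $e^{-\mu}B$ cheaply, for any $\mu$. This reflection compares each singular value of $B$ with $e^\mu$, and it couples the left and right singular vectors when the two numbers are close. A coherent binary search finds that scale in logarithmically many steps.

**Tight time bounds.** A *black-box protocol* acts on one copy of the system and arbitrary ancillas. It interleaves gates independent of $H$ with controlled evolutions $e^{\pm iHt_j}$ of the system register, of total time $T=\sum_jt_j$.

**Theorem 3.** *There is a constant $\varepsilon_0>0$ with the following property. For all $D=2^k\ge 2$, $\beta>0$ and $\varepsilon\le\varepsilon_0$, each bound below holds in the worst case over a family of Hamiltonians with $n,\ \beta\|H\|=O(\log(D/\varepsilon))$.*

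*(a) Measuring the first $k$ qubits in the computational basis, with disturbance at most $\varepsilon$ and error at most $\varepsilon$ on the input $\rho$, requires*

$$T=\Omega\Big(\beta\sqrt{D/\varepsilon}\,\big/\log^{5/2}(D/\varepsilon)\Big).$$

*(b) Recovering from the erasure of the first $k$ qubits to infidelity $\varepsilon$ requires*

$$T=\Omega\Big(\beta D\,\big/\big(\sqrt\varepsilon\,\log(D/\varepsilon)\big)\Big).$$

*So does handing out these qubits with disturbance at most $\varepsilon$ and error at most $\varepsilon$ on every input.*

The reason for (a) is a positivity obstruction. On a suitable family of states, a protocol that returns its input has outcome probabilities close to sums of squares of analytic functions of the Born probabilities $p_x$. A sum of squares stays nonnegative when $p_x$ is continued below zero. Up to logarithms, it must therefore differ from $p_x$ by $(\beta/T)^2$ near zero, and these errors add up over the outcomes. The proof is in Appendix A.

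## 2 Discussion

In the worst case, and up to logarithms, the error and disturbance of a thermal measurement satisfy

$$\text{error}+\text{disturbance}\ \asymp\ D\,\beta^2/T^2\qquad\text{for }T\gtrsim\beta\sqrt D .$$

The weakness of earlier detailed-balanced channels is thus not required by detailed balance. Sharpness and the number of outcomes are what cost time. In particular, $O(\log n)$ bits can be read nondestructively in time $\beta\,\mathrm{poly}(n)$, while a full snapshot can require exponential time in the black-box model.

Three points remain open. First, we have not optimized the logarithms. Second, the lower bound for handing out qubits assumes accuracy on all inputs, and we do not know whether it holds when accuracy is required only on $\rho$. Third, our circuits use the full Hamiltonian. The slower recovery map of [CR25] acts within a radius logarithmic in $1/\varepsilon$, and it would be useful to combine that locality with our running time.

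## 3 Methods

A matrix is a *block* of a circuit $\mathcal U$ if it equals $\iota_{\rm out}^\dagger\,\mathcal U\,\iota_{\rm in}$, where the maps $\iota$ append ancillas in $|0\rangle$. The circuit *implements* an isometry $W$ to error $\delta$ if $\|\mathcal U\iota_{\rm in}-\iota_{\rm out}W\|\le\delta$. In that case $\mathcal U^\dagger$ undoes $W$ to error $\delta$. Direct sums are encoded by a flag qubit.

We use linear combinations of unitaries and the following standard result.

**Proposition 1 (Singular vector transformation [GSLW19]).** *Let $G$ be a block of $\mathcal U$ with $G^\dagger G\succeq s^2I$. Then $G(G^\dagger G)^{-1/2}$ can be implemented to error $\zeta$ with $O(s^{-1}\log(1/\zeta))$ uses of $\mathcal U$ and $\mathcal U^\dagger$. The other gates do not depend on $G$.*

### 3.1 Efficient polar decomposition with Gibbs weights

**Lemma 1.** *Let $L:\mathcal H\to\mathcal G$ be a block of a circuit $U_L$, with $L^\dagger L\succeq\eta I$ for a known $\eta\in(0,1]$. Then the isometry*

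$$W=L\rho^{1/2}\big(\rho^{1/2}L^\dagger L\rho^{1/2}\big)^{-1/2}$$

*can be implemented to error $\delta$ with $\widetilde O(\eta^{-1/2})$ uses of controlled $U_L$ and $U_L^\dagger$, and evolution time $\widetilde O(\beta\eta^{-1/2})$.*

*Proof.* Write the singular value decomposition

$$B:=Le^{-\beta H/2}=\sum_je^{\lambda_j}|u_j\rangle\langle v_j|,\qquad\text{so that}\qquad W=\sum_j|u_j\rangle\langle v_j| .$$

Let $\Gamma$ be the least power of two above $2+\beta h+\ln(1/\eta)$. Then $|\lambda_j|\le\Gamma$ for all $j$. For an integer $\mu\in[-\Gamma,\Gamma]$, let $\Pi_\mu$ be the projector in $\mathcal H\oplus\mathcal G$ onto the graph $\{(v,e^{-\mu}Bv)\}$, and let $R_\mu=2\Pi_\mu-I$.

**Step 1: reflecting about the graph.** Put $X=\beta H/2+\mu$ and $C_\pm=(I+e^{\mp X})^{-1}$. Then $C_++C_-=I$ and $C_-=e^{-X}C_+$. Hence

$$G_\mu:=\begin{pmatrix}C_+\\ LC_-\end{pmatrix}=\begin{pmatrix}I\\ e^{-\mu}B\end{pmatrix}C_+,\qquad G_\mu^\dagger G_\mu\succeq\eta\,(C_+^2+C_-^2)\succeq\frac\eta2 I.\tag{2}$$

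Since $C_+$ is invertible, the range of $G_\mu$ is exactly the graph.

To realize $G_\mu$ as a block, use

$$C_\pm=\frac I2\pm\frac12\tanh\frac X2=\frac I2\pm\int_0^\infty\frac{\sin(Xt)}{\sinh(\pi t)}\,dt .$$

Fix a small $\zeta>0$. As $\|X\|\le2\Gamma$, restricting the integral to $\zeta/\Gamma\le t\le\ln(1/\zeta)$ changes it by $O(\zeta)$. So does passing to a grid of $\mathrm{poly}(\Gamma/\zeta)$ points. The result is a linear combination of unitaries $e^{\pm iXt}$ of total weight $O(\log(\Gamma/\zeta))$.

We thus obtain a block $\widetilde G_\mu/\alpha$, with $\alpha=O(\log(\Gamma/\zeta))$ and $\|\widetilde G_\mu-G_\mu\|=O(\zeta)$. It costs one use of $U_L$ and time $O(\beta\log(1/\zeta))$. The parameter $\mu$ enters only through the phases $e^{\pm i\mu t}$, so it may be held in a quantum register.

Let $\widetilde\Pi_\mu$ project onto the range of $\widetilde G_\mu$. For $\zeta\ll\sqrt\eta$, both $G_\mu$ and $\widetilde G_\mu$ have least singular value $\Omega(\sqrt\eta)$. A unit vector in either range is therefore within $O(\zeta/\sqrt\eta)$ of the other range, which gives $\|\widetilde\Pi_\mu-\Pi_\mu\|=O(\zeta/\sqrt\eta)$.

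Proposition 1 provides a circuit $\mathcal U$ for an isometry onto the range of $\widetilde G_\mu$. Then $\mathcal U(2\iota_{\rm in}\iota_{\rm in}^\dagger-I)\mathcal U^\dagger$ implements $R_\mu$ to error $O(\zeta/\sqrt\eta)$. It calls the block $O(\alpha\eta^{-1/2}\log(1/\zeta))$ times.

**Step 2: a common eigenbasis.** Let $Z=I\oplus(-I)$. The plane spanned by $(v_j,0)$ and $(0,u_j)$ is invariant under $Z$ and under every $R_\mu$. In this plane $\Pi_\mu$ projects onto $(\cos\theta,\sin\theta)$, where $\tan\theta=e^{\lambda_j-\mu}$. So $R_\mu Z$ rotates the plane by $2\theta$. Its eigenvectors there do not depend on $\mu$:

$$w_{j,s}=\frac{(v_j,\,-is\,u_j)}{\sqrt2},\qquad s=\pm1,$$

$$R_\mu Z\,w_{j,s}=e^{2is\theta}w_{j,s}=\big(\tanh(\mu-\lambda_j)+is\,\mathrm{sech}(\mu-\lambda_j)\big)w_{j,s}.\tag{3}$$

Define $\Sigma\,w_{j,s}=s\,w_{j,s}$. Then $i\Sigma\,(v_j,0)=(0,u_j)$. To implement $W$, it therefore suffices to implement $\Sigma$ on the span of the $w_{j,s}$.

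**Step 3: finding the sign.** Assume for now that the reflections are exact and that the input is $w_{j,s}$. By (3), Hadamard tests of $R_\mu Z$ return independent signs with mean $\tanh(\mu-\lambda_j)$. Hadamard tests of $-iR_\mu Z$ return independent signs with mean $s\,\mathrm{sech}(\mu-\lambda_j)$. Neither kind changes the input. Consider this procedure:

1. Set $[a,b]=[-\Gamma,\Gamma]$.
2. While $b-a>1$, run $r$ tests of the first kind at $\mu=(a+b)/2$. If their sum is positive, set $b=\mu$. Otherwise set $a=\mu$.
3. Run $r$ tests of the second kind at $\mu=a$, and output their majority $\hat s$.

The invariant $a-1\le\lambda_j\le b+1$ can break only if $|\mu-\lambda_j|>1$ and the sum fails to have the sign of its mean. If the invariant survives, then $|a-\lambda_j|\le2$ at the end. Both $\tanh1$ and $\mathrm{sech}\,2$ exceed $1/4$, so Hoeffding's inequality gives

$$\Pr[\hat s\ne s]\le p_{\rm fail}:=(\log_2\Gamma+2)\,e^{-r/32}.$$

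Now run the procedure coherently, multiply by $\hat s$, and run it backwards. This maps $w_{j,s}\otimes|0\rangle$ to $w_{j,s}\otimes(s|0\rangle+\chi_{j,s})$ with $\|\chi_{j,s}\|\le2\sqrt{p_{\rm fail}}$. The $w_{j,s}$ are orthonormal, so the operator-norm error on their span is also at most $2\sqrt{p_{\rm fail}}$. It is below $\delta/2$ for some $r=O(\log(\Gamma/\delta))$.

The circuit uses $O(r\log\Gamma)$ reflections. Take $\zeta$ to be a small constant multiple of $\delta\sqrt\eta/(r\log\Gamma)$. The errors from Step 1 then total at most $\delta/2$, and the stated costs follow. ∎

Only $U_L$ depends on $L$, so the circuit can be controlled on a label $x$ that selects $L=L_x$. We will use the lemma through the identity

$$L=W\cdot\big(\rho^{1/2}L^\dagger L\rho^{1/2}\big)^{1/2}\rho^{-1/2}.\tag{4}$$

**Remark.** Suppose a detailed-balanced transition map $\mathcal T$ is given by a heralded circuit, with $\mathcal T^\dagger[I]\preceq(1-\eta)I$. Its failure branch is a block $L$ with $L^\dagger L=I-\mathcal T^\dagger[I]$. By (4), undoing $W$ on that branch produces the Metropolis rejection operator of [GCDK24] in time $\widetilde O(\beta/\sqrt\eta)$. No weakness assumption is needed.

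### 3.2 The proof of Theorem 1

We use a simple criterion. Let $\mathcal N$ have Kraus operators $K_a$, and put $J_a=K_a\rho^{1/2}$. The detailed-balance condition reads $\sum_aJ_aXJ_a^\dagger=\sum_aJ_a^\dagger XJ_a$. It holds whenever taking adjoints permutes the $J_a$.

**Classical readouts.** Suppose first that $E_x\succeq\eta I$ for all $x$. Each $L_x$ is a block of the circuit that applies $U$ and adds $x$ bitwise to the fresh outcome register. Let $W_x$ be its isometry from Lemma 1. By (4), $L_x=W_xK_x$ with $K_x$ as in (1).

Apply $U$ and then, controlled on $x$, undo $W_x$. This implements $\sum_xK_x\otimes|x\rangle$ to error $\delta\,\|\sum_xK_x^\dagger K_x\|^{1/2}=\delta$. Finally measure $O$. We have $K_x^\dagger K_x=E_x$, and each $K_x\rho^{1/2}$ is Hermitian, so the criterion applies.

For an arbitrary POVM, replace $L_x$ by

$$\widetilde L_x=\begin{pmatrix}\sqrt{1-\varepsilon}\,L_x\\ \sqrt{\varepsilon/D}\;I\end{pmatrix}.$$

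The isometry $\sum_x\widetilde L_x\otimes|x\rangle$ needs one controlled use of $U$ and realizes $\mathcal M_\varepsilon$. The previous case applies with $\eta=\varepsilon/D$.

**General readouts.** Let $O'$ and $O''$ be two more registers of dimension $D$. Put

$$\widetilde L_x=\begin{pmatrix}\sqrt{1-\varepsilon}\,L_x\\ \sqrt{\varepsilon/D}\;I\otimes|x\rangle_{O''}\end{pmatrix},\qquad \widetilde V=\sum_x\widetilde L_x\otimes|x\rangle_O,\qquad L=\frac1{\sqrt D}\sum_x\widetilde L_x\otimes\langle x|_{O'} .$$

The isometry $\widetilde V$ needs one controlled use of $U$ and leaves $O$ in the state $\mathcal M_\varepsilon[\sigma]$. The matrix $L$, with domain $\mathcal H\otimes O'$, is a block: apply $\widetilde V$, then project $OO'$ onto the maximally entangled state. The lower component of $L$ is $\sqrt\varepsilon/D$ times a unitary, so $L^\dagger L\succeq(\varepsilon/D^2)I$.

Apply Lemma 1 to $L$ and the Hamiltonian $H\otimes I_{O'}$. Write $Y=(\rho^{1/2}\otimes I)L^\dagger L(\rho^{1/2}\otimes I)$. By (4),

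$$\widetilde L_x=\sqrt D\,L\,|x\rangle_{O'}=W\cdot\sqrt D\,Y^{1/2}|x\rangle_{O'}\,\rho^{-1/2}.$$

The protocol applies $\widetilde V$, sets $O$ aside, undoes $W$, and discards $O'$. The last two steps do not touch $O$, and the implementation error is again at most $\delta$. The averaged channel has Kraus operators

$$K_{yx}=\sqrt D\,\langle y|Y^{1/2}|x\rangle\,\rho^{-1/2}.$$

These satisfy $(K_{yx}\rho^{1/2})^\dagger=K_{xy}\rho^{1/2}$, so the criterion applies. ∎

*Proof of Corollary 1.* Take $\varepsilon=1/2$ and apply the $M$ protocols in turn to each of the $S$ samples. Every averaged channel fixes $\rho$. Hence the $S$ outputs of protocol $i$ are jointly in the state $\big((\mathcal M_i[\rho]+I/D)/2\big)^{\otimes S}$.

The stated number of copies suffices to learn one factor to distance $\xi/2$ with failure probability $\delta/(2M)$. In the classical case the empirical distribution does this. In general we use tomography with $O((D^2+\log(1/\delta'))/\xi^2)$ copies for failure probability $\delta'$ [PSTW25]. Subtract the known noise and take a union bound over $i$. Implementing each protocol to error $\delta/(2MS)$ adds at most $\delta/2$ to the failure probability. ∎

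### 3.3 Undoing an exact measurement or an erasure

*Proof of Theorem 2(a).* Let $\eta=\varepsilon/D_*$. Lemma 1, applied to $\frac1{\sqrt2}\binom{L_x}{\sqrt\eta\,I}$, implements

$$W_x=\begin{pmatrix}L_x\\ \sqrt\eta\,I\end{pmatrix}\rho^{1/2}(Y_x+\eta\rho)^{-1/2}$$

to error $\varepsilon/2$ in the stated time. Apply $U$ and record $x$, so that the statistics are exact. Place the register $\mathcal G$ in the upper summand and run the circuit for $W_x$ backwards.

Identify a vector on the system and a purifying register with a matrix, so that $\rho$ is purified by $\rho^{1/2}$. In branch $x$, the component of the final vector with clean ancillas is

$$W_x^\dagger\binom{L_x}{0}\rho^{1/2}=(Y_x+\eta\rho)^{-1/2}Y_x,$$

up to an error of norm at most $\frac\varepsilon2\|Y_x^{1/2}\|_2$. Since $\sum_xY_x=\rho$, the vector with branches $Y_x^{1/2}$ and clean ancillas purifies $\rho$. Uhlmann's theorem gives

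$$\sqrt{F(\mathcal N[\rho],\rho)}\ \ge\ \sum_x\mathrm{Tr}\big[Y_x^{3/2}(Y_x+\eta\rho)^{-1/2}\big]-\frac\varepsilon2 .$$

For $X\succeq0$ and $X'\succ0$, the quantity $\mathrm{Tr}[X^{3/2}X'^{-1/2}]$ does not increase when a channel is applied to both arguments [Pet86]. Apply this to the measurement $\{\Theta_x,I-\Theta_x\}$ and keep only the first outcome. With $a_x=\mathrm{Tr}[Y_x\Theta_x]$ and $b_x=\eta\,\mathrm{Tr}[\rho\,\Theta_x]$, term $x$ is at least $a_x^{3/2}(a_x+b_x)^{-1/2}\ge a_x-b_x/2$. (The resulting bound is trivial if $a_x=0$.) Summing gives $\sqrt F\ge1-2\varepsilon$, so $1-F\le4\varepsilon$. ∎

For erasure, we use the familiar principle that a channel which hands out a subsystem must forget it [KSW08].

**Lemma 2.** *Let $A$ be a set of $k$ qubits, and let $\rho'$ be $\rho$ with $A$ replaced by the maximally mixed state. Suppose a protocol realizes the readout $\sigma\mapsto\sigma_A$ with error at most $\varepsilon$ on every input. Then $1-F(\mathcal N[\rho'],\mathcal N[\rho])\le4\varepsilon$.*

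*Proof.* Let $V$ be a Stinespring isometry and $P$ a Pauli string on $k$ qubits. Put $X=V^\dagger P_OV$. The hypothesis gives $\|X-P_A\|\le2\varepsilon$, so

$$\|P_OV-VP_A\|^2=\|2I-XP_A-P_AX\|\le4\varepsilon .$$

Since $P_O$ does not act on the system, $1-F(\mathcal N[P_A\rho P_A],\mathcal N[\rho])\le4\varepsilon$. Average over $P$ and use the concavity of $F$ in its first argument. ∎

*Proof of Theorem 2(b).* Apply to $\rho'$ the averaged channel of Theorem 1 for the readout $\sigma\mapsto\sigma_A$, with noise $\varepsilon/16$. This channel fixes $\rho$. By Lemma 2, its output is within purified distance $\sqrt\varepsilon/2$ of $\rho$. Implement it to error $\sqrt\varepsilon/2$. ∎

## Appendix A. Time optimality in the black-box model

Let the system be $\mathbb C^D\otimes\mathbb C^N$, where $N$ is the least power of two above $16D^2/\varepsilon^3$. The hard Hamiltonians are indexed by unit vectors $\psi$:

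$$H=-\Delta\Psi,\qquad \Psi=|\psi\rangle\langle\psi|,\qquad \beta\Delta=\ln(DN/\varepsilon).$$

Put $q=\Delta T$. Since $\beta\Delta=O(\log(D/\varepsilon))$, it suffices to bound $q$ from below.

The Gibbs state has weight at least $1-\varepsilon$ on its eigenvector $\psi$. It is therefore within trace distance $\varepsilon$, and purified distance $\sqrt\varepsilon$, of $\psi$. Suppose we start the measurement, or the erasure and recovery, from $\psi$ instead of $\rho$. The triangle inequality gives:

- **(P1)** The system ends in $\psi$ with probability at least $1-9\varepsilon$.
- **(P2)** In part (a), the outcome law is within total variation distance $3\varepsilon$ of the Born law of $\psi$.

We defer all measurements and choose $\psi$ at random. The state of the protocol is then a random vector, which we regard as an element of a Hilbert space with norm $\|f\|_{L^2}=(\mathbb E\|f\|^2)^{1/2}$. The projector $\Psi$ acts on this space pointwise.

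Let $f$ be the final state. Let $f'(\tau)$ be the state at evolution time $\tau$ when $\Psi$ is replaced by another projector $\Psi'$ that acts trivially on the ancillas, and let $f'$ be the final state of that run. Duhamel's formula gives the hybrid bound

$$\|f-f'\|_{L^2}\le q\,\sup_\tau\|(\Psi-\Psi')f'(\tau)\|_{L^2}.\tag{5}$$

### A.1 A protocol that returns its input learns little

Let $\overline\Psi$ be the orthogonal projector onto the random vectors $\psi\otimes a$ with $a$ deterministic. Explicitly, $\overline\Psi g=\psi\otimes\mathbb E[(\langle\psi|\otimes I)g]$.

**Lemma 3.** *Suppose that every operator $X$ on the system satisfies*

$$\mathrm{Var}\,\langle\psi|X|\psi\rangle\le\tfrac1m\,\mathbb E\|X\psi\|^2.\tag{6}$$

*Start from $\psi\otimes|0\rangle$, take $\Psi'=\overline\Psi$, and write $\overline\Psi f'=\psi\otimes a$. Then $\|\Psi f-\psi\otimes a\|_{L^2}\le(q+1)/\sqrt m$.*

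*Proof.* Call $g$ *linear* if $g=\sum_bX_b\psi\otimes|b\rangle$ with deterministic operators $X_b$. The initial state is linear. The gates and $\overline\Psi$ preserve linearity, so every $f'(\tau)$ is linear. For linear $g$,

$$\|(\Psi-\overline\Psi)g\|_{L^2}^2=\sum_b\mathrm{Var}\,\langle\psi|X_b|\psi\rangle\le\|g\|_{L^2}^2/m .$$

Now write $\Psi f-\overline\Psi f'=\Psi(f-f')+(\Psi-\overline\Psi)f'$ and apply (5). ∎

**Lemma 4.** *In part (a) of Theorem 3, if $\varepsilon\le10^{-4}$ then $q+1\ge\sqrt D/10$.*

*Proof.* Take $\psi=\chi\otimes|0\rangle$ with $\chi$ Haar random in $\mathbb C^D$. The identity

$$\mathbb E|\langle\chi|X|\chi\rangle|^2=\frac{|\mathrm{Tr}X|^2+\mathrm{Tr}[X^\dagger X]}{D(D+1)}$$

gives (6) with $m=D$.

Split the outcomes into fixed pairs. Consider the event that the reported $x$ has the larger value of $|\chi_x|$ in its pair. The fraction of a pair's weight on its first member is uniform on $[0,1]$ and independent of that weight. So the event has average Born probability $3/4$. In the state $\psi\otimes a$ the outcome is independent of $\chi$, so there the event has weight at most $1/2$. By (P1), (P2) and Lemma 3,

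$$\sqrt{3/4-3\varepsilon}\ \le\ \sqrt{1/2}+3\sqrt\varepsilon+(q+1)/\sqrt D .$$

The claim follows. ∎

### A.2 Outcome probabilities are analytic sums of squares

**Lemma 5.** *In part (a) of Theorem 3, suppose that $q\le\sqrt{D/\varepsilon}$. Then there are entire vector-valued functions $a_x(c)$ of $c\in\mathbb C^D$, even in each coordinate, such that*

$$\sum_x\Big|\,\|a_x(c)\|^2-c_x^2\,\Big|\le16\varepsilon\qquad\text{for all real unit vectors }c.\tag{7}$$

*Moreover, for real orthonormal $c',c''$ and $\vartheta\in\mathbb C$ with $v=|\mathrm{Im}\,\vartheta|$,*

$$\|a_x(c'\cos\vartheta+c''\sin\vartheta)\|\le\cosh(2v)\,\exp\big(\tfrac q2\sinh(2v)\big).\tag{8}$$

*Proof.* For a real unit vector $c$, take

$$\psi=N^{-1/2}\sum_{x,y}c_x\,e^{i\varphi_{xy}}|x,y\rangle$$

with independent uniform phases $\varphi_{xy}$. Then $\mathrm{Var}\langle\psi|X|\psi\rangle=\sum_{i\ne j}|\psi_i|^2|\psi_j|^2|X_{ij}|^2$. Since $|\psi_i|^2\le1/N$, condition (6) holds with $m=N$.

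Let $a_x(c)$ be the component with outcome $x$ of the vector $a$ in Lemma 3. We compare four lists of numbers in $\ell_1$ distance.

- The numbers $\|a_x(c)\|^2$ are within $2(q+1)/\sqrt N\le\varepsilon$ of the probabilities of reporting $x$ and returning $\psi$, by Lemma 3.
- Those probabilities are within $9\varepsilon$ of the outcome law, by (P1).
- The outcome law is within $6\varepsilon$ of $(c_x^2)_x$, by (P2).

This proves (7).

Next, regard the orthonormal functions $e^{i\varphi_{xy}}$ as a basis of a reference register, on which no gate acts. Then the random vector $\psi$ becomes

$$\omega=N^{-1/2}\sum_{x,y}c_x\,|x,y\rangle|x,y\rangle_{\rm ref},$$

and $\overline\Psi$ becomes $\omega\omega^{\mathsf T}$. Let $\mathcal C[\omega\omega^{\mathsf T}]$ denote the protocol's circuit with Hamiltonian $-\Delta\,\omega\omega^{\mathsf T}$. We have

$$a(c)=(\omega^{\mathsf T}\otimes I)\;\mathcal C[\omega\omega^{\mathsf T}]\;(\omega\otimes|0\rangle).$$

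This formula defines an entire function of $c$. Changing the sign of $c_x$ multiplies $\omega$ by a diagonal sign matrix on the reference. That matrix commutes with all gates and cancels from the formula. So $a$ is even in each coordinate.

For (8), we have $\omega=\omega_1\cosh v\pm i\,\omega_2\sinh v$ with real orthonormal $\omega_1,\omega_2$. Thus $\|\omega\|^2=\cosh(2v)$, and the anti-Hermitian part of $\omega\omega^{\mathsf T}$ has norm $\frac12\sinh(2v)$. An evolution of duration $t$ therefore has norm at most $\exp(\frac12\Delta t\sinh(2v))$. Multiplying these bounds gives (8). ∎

**Lemma 6.** *There is a constant $Q_0\ge2$ such that the following holds for all $Q\ge Q_0$, with $\lambda=12\ln Q$. If $G$ is entire, $|G(z)|\le5$ for $|z|\le1/2$, and $|G(i/\lambda)|\ge(\lambda Q)^{-2}$, then*

$$\int_{-1/2}^{1/2}|G(z)|\,dz\ge\lambda^{-3}Q^{-2}.$$

*Proof.* Apply Cauchy's formula at $i/\lambda$ to $G(z)e^{\lambda(iz-z^2)}$, on the upper half-disc of radius $1/2$. At $z=u+iv$, the exponential has modulus $e^{\lambda(v^2-v-u^2)}$. This is at most $1$ on the diameter and at least $1/e$ at $i/\lambda$. On the arc it equals $e^{\lambda(2v^2-v-1/4)}\le e^{-\lambda/4}=Q^{-3}$.

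The point $i/\lambda$ is at distance $1/\lambda$ from the diameter, and at least $1/4$ from the arc, which has length $\pi/2$. Hence

$$\frac1{e\lambda^2Q^2}\le\frac\lambda{2\pi}\int_{-1/2}^{1/2}|G(z)|\,dz+5Q^{-3}.$$

For large $Q$, the last term is at most half the left side. The claim follows since $\pi/e>1$. ∎

### A.3 Completing the proof of Theorem 3

*Proof of (a).* We may assume $q\le\sqrt{D/\varepsilon}$, since otherwise there is nothing to prove. Put $Q=10(q+1)+Q_0$ and $\lambda=12\ln Q$. Then $Q\ge q$, and Lemma 4 gives $Q\ge\sqrt D$.

Let $c$ be the normalization of $(1,s_1,\dots,s_{D-1})$, where the $s_x$ are independent and uniform on $[-1/Q,1/Q]$. We bound the expectation of each term of (7) with $x\neq0$.

Fix such an $x$ and condition on all the other $s_{x'}$. Then $c=c'\cos\vartheta+c''\sin\vartheta$, where $c''$ is the $x$-th basis vector and $c'$ is a fixed real unit vector orthogonal to it. Here $s_x=b\tan\vartheta$ for a fixed $b\in[1,\sqrt2]$, because $Q^2\ge D$. It follows that $z=Q\vartheta$ has density at least $1/2$ on $[-1/2,1/2]$.

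Write $a_x(\vartheta)$ for the value of $a_x$ along this curve, and define the entire function

$$G(z)=\big\langle a_x(\bar z/Q)\,\big|\,a_x(z/Q)\big\rangle-\sin^2(z/Q).$$

For real $z$ it equals $\|a_x(c)\|^2-c_x^2$. For $|z|\le1/2$, inequality (8) gives

$$\|a_x(z/Q)\|\le\cosh(1/Q)\,e^{(Q/2)\sinh(1/Q)}\le2,$$

so $|G(z)|\le5$. At $z=i/\lambda$ we have $\bar z=-z$. By evenness in $c_x$, the first term of $G$ is then a squared norm. Therefore

$$G(i/\lambda)\ \ge\ \sinh^2\!\big(1/(\lambda Q)\big)\ \ge\ (\lambda Q)^{-2}.$$

Lemma 6 now gives $\mathbb E\big|\|a_x(c)\|^2-c_x^2\big|\ge\frac12\lambda^{-3}Q^{-2}$. Summing over $x\ne0$ and using (7),

$$Q^2(12\ln Q)^3\ \ge\ \frac{D-1}{32\,\varepsilon}.$$

Thus $Q=\Omega\big(\sqrt{D/\varepsilon}/\log^{3/2}(D/\varepsilon)\big)$. If $\varepsilon_0$ is small enough, the same bound holds for $q$. Dividing by $\Delta$ proves (a). ∎

*Proof of (b).* Put $p_0=1-18\varepsilon$ and $p_x=p:=18\varepsilon/(D-1)$ for $x\ne0$. Take

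$$\psi=\sum_x\sqrt{p_x}\,|x,y_x\rangle,$$

where the labels $y_x\in[N]$ are independent and uniform. After the erasure, the second register is in the state $\sum_xp_x|y_x\rangle\langle y_x|$. Now choose $x\ne0$ uniformly and give the recovery protocol $|y_x\rangle$. By (P1), it produces $\psi$ with probability at least $1/2$.

Condition on the label $y=y_x$ that it receives. Then $x$ is still uniform, and the other labels are independent and uniform. For a fixed unit vector $v$,

$$|\langle v|\psi\rangle|\le\sqrt p\,|v_{x,y}|+\Big(\sum_{x'\ne x}|v_{x',y_{x'}}|^2\Big)^{1/2}.$$

The two terms have second moments at most $p/(D-1)$ and $1/N$. Hence

$$\big\|\,\mathbb E[\Psi\mid y]\,\big\|^{1/2}\le\gamma:=\frac{\sqrt{18\varepsilon}}{D-1}+\frac1{\sqrt N}=O(\sqrt\varepsilon/D).$$

Use (5) with $\Psi'=0$, purifying the maximally mixed register by an ancilla. The states $f'(\tau)$ depend only on $y$, so $\|\Psi f'(\tau)\|_{L^2}\le\gamma$. Therefore

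$$1/\sqrt2\ \le\ \|\Psi f\|_{L^2}\ \le\ (q+1)\,\gamma .$$

For small $\varepsilon_0$ this gives $q=\Omega(D/\sqrt\varepsilon)$, which is the bound for recovery.

Finally, suppose a protocol hands out the $k$ qubits with disturbance at most $\varepsilon$ and error at most $\varepsilon$ on every input. By Lemma 2 and the triangle inequality, its averaged channel recovers from their erasure to infidelity $9\varepsilon$. Apply the recovery bound, and its family of Hamiltonians, with $9\varepsilon$ in place of $\varepsilon$. ∎
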